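\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}

\title{\bf Quantized time-delay nonlinear systems: A short proof of
the De Persis--Mazenc theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A theorem of De Persis and Mazenc states that a single-input
control-affine system with a constant input delay is semi-globally
practically stabilizable through a hysteretic logarithmic quantizer,
under three Lyapunov conditions involving the delay and the
quantization density. We give a short, self-contained proof under the
same conditions. The state of a scalar first-order filter is added to
the Lyapunov function, and one differential inequality for the sum
yields global existence, boundedness and practical convergence. The
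quantizer parameters and the convergence time are explicit. We also
correct the wording of the original statement: an example shows that,
in general, the number of levels must grow without bound as the range
of the quantizer tends to infinity or the target radius tends to zero.
\end{abstract}

\section{Introduction}

A feedback sent over a digital channel reaches the plant rounded to
one of finitely many values, and it arrives late. The first effect was
studied in \cite{EM} for linear systems, by means of logarithmic
quantizers, and in \cite{L03}, \cite{CD} for nonlinear systems. The
paper \cite{HIT} added hysteresis to the logarithmic quantizer to
prevent chattering. The second effect was treated by Razumikhin-type
arguments in \cite{T}, and by a Lyapunov--Krasovskii functional in
\cite{MB}. The two effects were combined in \cite{L06}, along the
lines of \cite{T}, and by De Persis and Mazenc \cite{DM}, along the
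lines of \cite{MB}. Later contributions deal with other settings, such
as linear plants \cite{FD}, predictor feedback \cite{KB}, and
sampled-data control of systems with state delays \cite{DPB}.

The aim of this note is to simplify the proof of the main result of
\cite{DM} (Proposition 1 there). The original proof, which is the only
one we know of, first bounds the solutions of a differential inclusion
on two successive delay intervals. It then passes to a functional with
a double integral, bounds its derivative by a quotient of comparison
functions constructed in two technical lemmas, and imposes separate
conditions on the quantizer for boundedness and for convergence. Three
observations allow us to avoid these steps.

First, the zero output of the quantizer is the value of the feedback
at the origin. Hence the input is always a multiple, within the sector
of the quantizer, of the feedback evaluated at \emph{some} point, and
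the assumptions can be applied at that point. Second, the past of the
solution is dominated by the state $y$ of a first-order filter. If $V$
is the Lyapunov function of the undelayed system, the sum $V+y$ can be
used from the initial time on. Third, the dissipation of $V+y$ depends
only on the current values of the state and of $y$. A minimum over a
ball of $\R^n$ therefore replaces the comparison functions, and gives
boundedness and convergence together.

From \cite{MB}, \cite{DM} we retain the use of a Gronwall estimate at
the start, and the idea of writing the increment of the feedback over
one delay as an integral, to be compensated by past dissipation. The
other tools are also known. Dominating a perturbation by a filter
state is the dynamic-signal technique of robust adaptive control
\cite{JP}. It is close to the use of exponential weights in
Lyapunov--Krasovskii functionals (see \cite[Section 3.1]{MWCB} and the
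references there). Checking that a Lyapunov function decreases between
two of its level sets is the usual route to semi-global practical
stability \cite{TP}, followed for quantized systems without delay in
\cite{D}. No result of these papers is needed below.

Section 2 describes the closed-loop system. Section 3 contains the
assumptions, the result, and an example explaining the two corrections
made to its wording. The proof is in Section 4, and Section 5
concludes.

\medskip
\noindent{\bf Notation, definitions}
\begin{itemize}
\item $|\cdot|$ is the Euclidean norm and $B_r=\{a\in\R^n:|a|\le r\}$.
\item $L_fh=\frac{\partial h}{\partial x}f$ is the Lie derivative of
$h$ along $f$.
\item ${\cal K}_\infty$ is the set of continuous increasing bijections
of $[0,\infty)$.
\end{itemize}

\section{Problem formulation}

The setting is that of \cite[Section 2]{DM}.

\subsection{Quantizers}\label{s.quant}

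Fix $\delta\in(0,1)$, and put $\rho=(1-\delta)/(1+\delta)$ and
$I=[1-\delta,1+\delta]$. The design parameters are a real number
$u_0>0$, which sets the range, and an integer $j\ge1$. With
$u_i=\rho^iu_0$, the levels of the quantizer $\Psi$ are
\[
0,\qquad \pm u_i,\qquad \pm\frac{u_i}{1+\delta},\qquad 0\le i\le j .
\]
To a level $q\ne0$ we attach the closed interval with endpoints
$q/(1+\delta)$ and $q/(1-\delta)$, and to the level $0$ the closed
interval with endpoints $\pm u_j/(1+\delta)$.

Let $u(t)$, $t\ge0$, be a continuous signal with $|u(t)|\le u_0$; no
other signals will occur. The initial output is
$u_i\operatorname{sgn}u(0)$ if
$u_i/(1+\delta)<|u(0)|\le u_i/(1-\delta)$ for some $0\le i\le j$, and
is $0$ otherwise. The output is held until $u(t)$ is at an endpoint of
the attached interval, and then moves to the adjacent level on the
side of that endpoint. This is the switching law
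\cite[(6)--(7)]{DM}, and we denote its output by $\Psi(u(t))$. Since
$u(t)$ always lies in the interval attached to the output,
\begin{equation}\label{sector}
\begin{aligned}
\Psi(u(t))\ne0\quad&\Longrightarrow\quad \Psi(u(t))/u(t)\in I,\\
\Psi(u(t))=0\quad&\Longrightarrow\quad |u(t)|\le u_j .
\end{aligned}
\end{equation}

The ratio of two consecutive positive levels is $1/(1+\delta)$ or
$1-\delta$. Both numbers lie in $(\rho,1)$, while the endpoints of each
of the attached intervals have ratio $\rho$. Thus a switch leaves
$u(t)$ in the interior of the new interval, and this is also true of
the switches to and from $0$. Between two switches, $u$ must therefore
travel at least a fixed positive distance. By uniform continuity,
there are finitely many switches on each compact time interval.

\subsection{Quantized time-delay systems}\label{s.sol}

Let $f,g:\R^n\to\R^n$ be locally Lipschitz, let $z:\R^n\to\R$ be of
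class $C^1$, and let $\tau>0$. The closed-loop system is
\begin{equation}\label{sys}
\dot x(t)=f(x(t))+g(x(t))v(t),\qquad v(t)=\Psi\big(z(x(t-\tau))\big),
\qquad t\ge0,
\end{equation}
with $x=\varphi\in C^1([-2\tau,0],\R^n)$ on $[-2\tau,0]$. Its solution
is continuous, piecewise $C^1$, and obtained by the method of steps.
Indeed, suppose that $x$ is known on $[-\tau,T)$, $T\ge0$, and that
$|z(x)|\le u_0$ there. Then $v$ is a known piecewise constant function
on $[0,T+\tau)$, where (\ref{sys}) is thus an ordinary differential
equation. If moreover $x$ is bounded on $[-\tau,T)$, it has a unique
continuation beyond $T$.

\subsection{The stabilization problem}

\begin{definition}
The system is semi-globally practically stabilizable by quantized
feedback if, whenever $R>\varepsilon>0$, one can choose $z$, $u_0$ and
$j$ so that every solution of (\ref{sys}) with $\max|\varphi|\le R$
exists for all $t\ge0$ and lies in $B_\varepsilon$ from some finite
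time on.
\end{definition}

\section{Standing assumptions and main result}

\subsection{Basic assumptions}

These are the assumptions of \cite{DM}, with the uncertain gains
denoted by $c$ and $\lambda$.

\medskip\noindent{\bf (A1)} There are $C^1$ functions $V,z:\R^n\to\R$
with $z(0)=0$, a continuous positive definite function $W$, and
$\kappa_1,\kappa_2\in{\cal K}_\infty$ such that, for $x\in\R^n$ and
$c\in I$,
\[
\kappa_1(|x|)\le V(x)\le\kappa_2(|x|),\qquad
L_fV(x)+c\,L_gV(x)z(x)\le-W(x).
\]

\noindent{\bf (A2)} Put $H(a,b,c)=L_fz(a)+c\,L_gz(a)z(b)$. There is
$\Omega\ge16\tau$ such that
\[
-c\,L_gV(x)\int_\tau^{2\tau}
H\big(\xi(\ell),\xi(\ell-\tau),\lambda(\ell-\tau)\big)\,d\ell
\le\frac14W(x)+\frac1\Omega\int_0^{2\tau}W(\xi(\ell))\,d\ell
\]
whenever $x\in\R^n$, $c\in I$, $\xi:[0,2\tau]\to\R^n$ is piecewise
$C^1$, and $\lambda:[0,\tau]\to I$ is piecewise continuous.

\medskip\noindent{\bf (A3)} There is a nondecreasing $C^1$ function
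$\kappa_3$ such that, for $x\in\R^n$, $L\ge0$, $a\in B_L$ and
$c\in[0,2]$,
\[
-\frac12W(x)+c\,L_gV(x)[z(a)-z(x)]\le\kappa_3(L)[V(x)+1].
\]

\subsection{Comments on Assumptions (A2) and (A3)}

Taking $x=a=0$ in (A3) shows that $\kappa_3\ge0$. Assumption (A2) will
be used only in the following pointwise form: for $x,a,b\in\R^n$ and
$c,c'\in I$,
\begin{equation}\label{point}
-c\,L_gV(x)H(a,b,c')\le\frac{W(x)}{4\tau}+\frac{W(a)+W(b)}{16\tau}.
\end{equation}
To obtain it, take $\lambda\equiv c'$, and let $\xi$ equal $b$ on
$[0,\tau-h]$, equal $a$ on $[\tau,2\tau]$, and be affine in between.
Then let $h\downarrow0$ and divide by $\tau$.

\subsection{Main result}

\begin{proposition}[De Persis and Mazenc]\label{main}
Under (A1)--(A3), the system is semi-globally practically stabilizable
by quantized feedback. More precisely, let $z$ be the feedback in
(A1). There are a continuous nondecreasing function
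$u^*:[0,\infty)\to(0,\infty)$ and a continuous function
$j^*:(0,\infty)\times[0,\infty)\to[1,\infty)$ with the following
property. If $R>\varepsilon>0$ and
\begin{equation}\label{design}
u_0\ge u^*(R),\qquad
j\ge j^*(\varepsilon,R)+\log_{1/\rho}\frac{u_0}{u^*(R)},
\end{equation}
then every solution of (\ref{sys}) with $\max|\varphi|\le R$ exists
for all $t\ge0$ and satisfies $|x(t)|\le\varepsilon$ for all
$t\ge t_s$, where $t_s$ is finite and independent of $\varphi$, $u_0$
and $j$.
\end{proposition}

The wording differs from that of \cite{DM} in two respects. There the
logarithmic term in (\ref{design}) is absent, and $\varepsilon=0$ is
included in the domain of $j^*$. The proof in \cite{DM} computes the
number of levels for $u_0=u^*(R)$ and $\varepsilon>0$, and in that
case the two statements agree. The next example, which plays no part
in the proof, shows that both corrections are necessary.

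\subsection{Example}

Take $n=1$, $f=0$, $g=1$, $\tau=(1-\delta)/16$, and
\[
z(x)=-x,\qquad V(x)=x^2/2,\qquad W(x)=(1-\delta)x^2 .
\]
Then (A1) holds, and (A3) holds with $\kappa_3(L)=4+2L$. Here
$H(a,b,c)=cb$, so (A2) with $\Omega=16\tau$ follows by integrating
$4|x||\xi|\le W(x)/(4\tau)+W(\xi)/(16\tau)$ over $[0,\tau]$.

Every constant $x_0$ with $|x_0|<u_j/(1+\delta)$ is a solution of
(\ref{sys}). The conclusion of Proposition \ref{main} therefore
requires $u_j\le(1+\delta)\varepsilon$, that is,
\[
j\ge\log_{1/\rho}\frac{u_0}{(1+\delta)\varepsilon}.
\]
Hence $j$ must grow with $u_0$ at the rate prescribed by
(\ref{design}), and $j^*$ cannot stay bounded as $\varepsilon\to0$.

\section{Proof of Proposition \ref{main}}

\subsection{Choice of the parameters}

For $R\ge0$ and $\varepsilon>0$, define
\begin{align}
M&=e^{\kappa_3(R)\tau}\Big(\kappa_2(R)+\tau\max_{B_R}W+1\Big),
\qquad \omega=\kappa_1^{-1}(M),\label{M}\\
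m&=\min_{a\in B_\omega}\Big(\frac{W(a)}4+
\frac{\max\{0,\kappa_1(\varepsilon)-V(a)\}}{8\tau}\Big).\label{m}
\end{align}
We have $m>0$, because the first term in (\ref{m}) is positive for
$a\ne0$ and the second for $a=0$. With $G=1+\max_{B_\omega}|L_gV|$,
set
\[
u^*(R)=1+\max_{B_\omega}|z|,\qquad
j^*(\varepsilon,R)=\max\Big\{1,\log_{1/\rho}\frac{2Gu^*(R)}{m}\Big\}.
\]
The extrema of a continuous function over a closed ball depend
continuously on the radius and on parameters, as one sees by rescaling
to $B_1$. So $u^*$ and $j^*$ are continuous, and $u^*$ is
nondecreasing because $\omega$ is.

From now on $R>\varepsilon>0$ and (\ref{design}) holds. Then
\begin{equation}\label{small}
Gu_j\le m/2,\qquad
\kappa_1(\varepsilon)\le\kappa_1(R)\le\kappa_2(R)\le M-1,
\end{equation}
and in particular $R\le\omega$.

\subsection{A differential inequality}

Along the solution starting from $\varphi$, with $\max|\varphi|\le R$,
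put
\[
y(t)=\frac12\int_{-\tau}^te^{(s-t)/(2\tau)}W(x(s))\,ds,
\qquad U(t)=V(x(t))+y(t).
\]
Thus $y\ge0$ is the state of the filter
$\dot y=\frac12W(x)-\frac1{2\tau}y$. Let $T$ be the supremum of the
times $t$ such that the solution exists and $U\le M$ on $[0,t]$. Since
$U(0)\le\kappa_2(R)+\tau\max_{B_R}W<M$, we have $T>0$. On $[-\tau,T)$
the state lies in $B_\omega$, so that $|z(x)|<u_0$ and (\ref{sector})
applies.

For $t\in[0,T)$, write the input as
\begin{equation}\label{rep}
v(t)=c(t)\,z(b(t)),\qquad c(t)\in I,
\end{equation}
by taking $b(t)=x(t-\tau)$ if $v(t)\ne0$, and $b(t)=0$, $c(t)=1$ if
$v(t)=0$. In both cases,
\begin{equation}\label{b}
W(b(t))\le W(x(t-\tau)),\qquad
c(t)\,\big|z(b(t))-z(x(t-\tau))\big|\le u_j .
\end{equation}
Below, functions without a time argument are evaluated at $t$, and
derivatives are taken away from the switching times, which are
isolated. By (\ref{rep}) and (A1),
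$\dot V\le-W(x)+c\,L_gV(x)[z(b)-z(x)]$. Adding $\dot y$ gives
\begin{equation}\label{key}
\dot U\le-\frac12W(x)+c\,L_gV(x)[z(b)-z(x)]-\frac{y}{2\tau}
\qquad\text{on }[0,T).
\end{equation}

\subsection{Estimates for $t\le\tau$ and for $t\ge\tau$}

Let $t\in[0,T)$. If $t\le\tau$, then $b\in B_R$, so (\ref{key}) and
(A3) give $\dot U\le\kappa_3(R)(U+1)$. Hence
\begin{equation}\label{early}
U(t)\le e^{\kappa_3(R)\tau}(U(0)+1)-1\le M-1\qquad(t\le\tau).
\end{equation}

If $t\ge\tau$, then (\ref{sys}) and (\ref{rep}) hold on $[t-\tau,t]$,
and so
\[
z(b)-z(x)=\big[z(b)-z(x(t-\tau))\big]
-\int_{t-\tau}^tH\big(x(s),b(s),c(s)\big)\,ds .
\]
Multiply by $c\,L_gV(x)$, apply (\ref{point}) under the integral sign,
and use (\ref{b}):
\[
c\,L_gV(x)[z(b)-z(x)]\le Gu_j+\frac14W(x)
+\frac1{16\tau}\int_{t-2\tau}^tW(x(s))\,ds .
\]
The last integral is at most $6y$, since $t-2\tau\ge-\tau$ and
$e^{(s-t)/(2\tau)}\ge1/3$ on $[t-2\tau,t]$. Substituting in
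(\ref{key}) and using (\ref{small}), we obtain
\begin{equation}\label{late}
\dot U\le-\frac{W(x)}4-\frac{y}{8\tau}+\frac m2\qquad(t\ge\tau).
\end{equation}

\subsection{Global existence and practical convergence}\label{s.end}

Let $t\in[\tau,T)$. If $U\ge\kappa_1(\varepsilon)$, then
$y\ge\max\{0,\kappa_1(\varepsilon)-V(x)\}$, so (\ref{late}) and
(\ref{m}) give $\dot U\le-m/2$. Thus $U$ cannot rise above the value
$\kappa_1(\varepsilon)$, and while above it $U$ decreases at rate at
least $m/2$. That is,
\begin{equation}\label{decay}
U(t)\le\max\Big\{\kappa_1(\varepsilon),\;U(\tau)-\frac m2(t-\tau)\Big\},
\qquad t\in[\tau,T).
\end{equation}
By (\ref{early}), (\ref{decay}) and (\ref{small}), $U\le M-1$ on all
of $[0,T)$. If $T$ were finite, the solution would continue beyond $T$
by Subsection \ref{s.sol}, and by continuity $U\le M$ would hold a
little longer, contrary to the definition of $T$. So $T=\infty$.
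Finally, (\ref{decay}) gives
\[
\kappa_1(|x(t)|)\le U(t)\le\kappa_1(\varepsilon)
\qquad\text{for all }t\ge t_s:=\tau+\frac{2M}{m},
\]
which proves the proposition. \hfill$\square$

\begin{remark}
In \cite{DM}, the input under the integral sign is written as
$z(x(s-\tau))$ times a factor in $I$. This is not possible when the
output of the quantizer vanishes and its argument does not. The choice
$b=0$ in (\ref{rep}) covers that case, with no error term under the
integral.
\end{remark}

\begin{remark}
As in the proof in \cite{DM}, the delay has been taken positive. For
$\tau=0$, put $y\equiv0$ and replace $8\tau$ by $1$ in (\ref{m}). Then
(A1), (\ref{rep}) and (\ref{b}) directly give $\dot U\le-W(x)+Gu_j$,
and Subsection \ref{s.end} applies. The solution is now built from one
switch to the next, and the switches do not accumulate because $x$ has
bounded speed in $B_\omega$.
\end{remark}

\section{Conclusion}

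Under Assumptions (A1)--(A3), the stabilization theorem of \cite{DM}
follows from inequality (\ref{key}), whose middle term is estimated by
(A3) during the first delay interval and by (A2) afterwards. The
filter serves only in the analysis, so the controller remains the
quantized state feedback of \cite{DM}. Apart from the construction of
solutions, the only property of the quantizer that is used is
(\ref{sector}).

\end{document}
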